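# SHARP CONVERGENCE RATES OF THE HSS ITERATION FOR GENERALIZED SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hermitian and skew-Hermitian splitting (HSS) iteration for saddle point systems with a positive real, possibly nonsymmetric, (1,1) block and a symmetric positive semidefinite (2,2) block. For a constraint block of full rank and prescribed bounds on the blocks, we determine up to absolute constants, and for every shift, the worst-case distance of the spectral radius from one and the worst-case number of steps that halve the error in a natural norm. When the terms due to the constraint coupling dominate, the leading term of that distance is found exactly. We derive nearly optimal shifts when the (2,2) block is not too large. A bound in terms of inf-sup constants gives $O(h^{-1})$ steps per halving for stable or stabilized Stokes and Oseen discretizations with fixed viscosity on quasi-uniform meshes.

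**Key words.** saddle point problems, matrix splittings, convergence rate, optimal parameter, resolvent estimates

**AMS subject classifications.** 65F10, 65N22, 15A42

## 1. Introduction

This paper concerns real linear systems

$$
\mathcal A\mathbf x=\mathbf g,\qquad \mathcal A=\begin{bmatrix}A&B^T\\-B&C\end{bmatrix},\tag{1.1}
$$

with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{m\times n}$, $C=C^T\in\mathbb R^{m\times m}$, and $1\le m\le n$. Let $H$ and $S$ be the symmetric and skew-symmetric parts of $A$. We write $\preceq$ for the semidefinite order and $\|\cdot\|$ for the 2-norm. Given $0<\mu\le L$, $s\ge0$, $0<\sigma\le\tau$, and $0\le\nu\le\infty$, let $\mathcal P$ be the class of all problems (1.1), of any size, such that

- $\mu I\preceq H\preceq LI$;
- $\|S\|\le s$;
- $\sigma^2I\preceq BB^T\preceq\tau^2I$;
- $C$ is positive semidefinite and $\|C\|\le\nu$.

Benzi and Golub [6, Theorem 3.1] proved that the HSS iteration of Bai, Golub, and Ng [3] converges for every shift $\alpha>0$ whenever $H$ is positive definite, $B$ has full rank, and $C$ is positive semidefinite. These are exactly the problems that belong to some class $\mathcal P$. Their theorem gives no rate, and they left the choice of $\alpha$ open. The rate in [3] is of no help here when $C$ is singular, because it needs a definite symmetric part.

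Later work falls into three groups. First, there are necessary and sufficient conditions for convergence, due to Bai, Golub, and Li [2]; see also [12]. These are qualitative. Second, much is known for symmetric $A$: the Fourier analysis of the Poisson equation [5], optimal parameters for preconditioned and two-parameter variants [4, 8], the eigenvalue bounds of Simoncini and Benzi [14], the quasi-optimal parameters of Bai [1], and spectral results with $C\ne O$ [9, 11]. We claim no novelty for the order of the spectral bounds below in the special case $S=O$, $C=O$. Third, Qi, Ye, and Guan [13, Theorem 1] recently obtained a two-step contraction estimate with $S\neq O$. It applies to micromagnetic systems in which $C=O$ and the skew-symmetric part of $\mathcal A$ consists of scaled orthogonal $4\times4$ blocks. We know of no sharp rate under the general hypotheses of [6].

We determine this rate in the worst case over $\mathcal P$. If $\nu\le L$, for instance, the worst-case value of $1/(1-\rho)$, where $\rho$ is the spectral radius of the iteration matrix, is

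$$
\frac{\alpha}{\mu}+\frac L\alpha+\frac{\alpha\,(L+s^2/\mu)}{\sigma^2}+\frac{L\tau^2}{\alpha^3}
$$

up to absolute constant factors. The same expression governs the number of steps that halve the error, so the estimate is not merely asymptotic. Theorem 3.1 covers all values of $\nu$. It also identifies the exact leading term when the last two terms dominate the first two and $\nu/\alpha$.

Section 2 reduces the question to a resolvent estimate. The main theorem is proved in section 3 and is used in section 4 to choose $\alpha$. Section 5 treats Stokes and Oseen problems, and section 6 lists what remains open.

## 2. The splitting iteration and its resolvent

Write $\mathcal A=\mathcal H+\mathcal S$ with

$$
\mathcal H=\begin{bmatrix}H&O\\O&C\end{bmatrix},\qquad \mathcal S=\begin{bmatrix}S&B^T\\-B&O\end{bmatrix}.
$$

The HSS iteration is

$$
(\alpha\mathcal I+\mathcal H)\mathbf x^{k+\frac12}=(\alpha\mathcal I-\mathcal S)\mathbf x^k+\mathbf g,\qquad
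(\alpha\mathcal I+\mathcal S)\mathbf x^{k+1}=(\alpha\mathcal I-\mathcal H)\mathbf x^{k+\frac12}+\mathbf g .
$$

Let $\mathcal T_\alpha$ be its iteration matrix. As in [3, 6], we use the similar matrix $\hat{\mathcal T}_\alpha=(\alpha\mathcal I+\mathcal S)\mathcal T_\alpha(\alpha\mathcal I+\mathcal S)^{-1}=\mathcal R\,\mathcal U$, where

$$
\mathcal R=(\alpha\mathcal I-\mathcal H)(\alpha\mathcal I+\mathcal H)^{-1},\qquad \mathcal U=(\alpha\mathcal I-\mathcal S)(\alpha\mathcal I+\mathcal S)^{-1}.
$$

Here $\|\mathcal R\|\le1$ and $\mathcal U$ is orthogonal. When $\rho(\mathcal T_\alpha)<1$, put

$$
k_\alpha=\min\{k:\|\hat{\mathcal T}_\alpha^k\|\le\tfrac12\},\qquad K_\alpha=\max_{|\zeta|=1}\|(\zeta\mathcal I-\hat{\mathcal T}_\alpha)^{-1}\|.
$$

Thus any $k_\alpha$ consecutive steps halve the error $\mathbf e$ in the norm $\|(\alpha\mathcal I+\mathcal S)\mathbf e\|$.

The first lemma is a discrete form of the quantitative Gearhart–Prüss theorem. The use of Parseval's identity in its proof follows Wei [15].

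**Lemma 2.1.** *If $\mathcal H$ is positive semidefinite and $\rho(\mathcal T_\alpha)<1$, then $1/(1-\rho(\mathcal T_\alpha))\le K_\alpha$ and $K_\alpha/2\le k_\alpha\le4K_\alpha$.*

*Proof.* Write $T=\hat{\mathcal T}_\alpha$. The first inequality follows by taking $\zeta$ nearest to a dominant eigenvalue. The Neumann series gives $K_\alpha\le\sum_j\|T^j\|\le2k_\alpha$.

Next fix $k$ and a unit vector $\mathbf x$. Set $\mathbf y_j=(1+\min\{j,k\})T^j\mathbf x$ for $j\ge0$ and $\mathbf y_{-1}=\mathbf 0$. Then $\mathbf y_j-T\mathbf y_{j-1}$ equals $T^j\mathbf x$ for $j\le k$ and vanishes for $j>k$. Since $\|T^j\mathbf x\|$ is nonincreasing, Parseval's identity yields

$$
\tfrac13(k+1)^3\|T^k\mathbf x\|^2\le\sum_j\|\mathbf y_j\|^2\le K_\alpha^2(k+1).
$$

Hence $\|T^k\|\le\sqrt3K_\alpha/(k+1)$, which is at most $\frac12$ for $k=\lfloor2\sqrt3K_\alpha\rfloor$. □

Resolvent bounds that exploit a block structure are familiar for degenerately damped evolution equations; see [7]. The next lemma is our tool for obtaining them. Define

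$$
D_0=\max\{\alpha/\mu,\ L/\alpha\}\ge1,\qquad D=\max\{D_0,\ \nu/\alpha\}.\tag{2.1}
$$

Dividing $\mathcal A$, $\alpha$, and all six bounds by $\alpha$ changes neither $\hat{\mathcal T}_\alpha$ nor any of the estimates stated below. We may therefore take $\alpha=1$ in their proofs.

**Lemma 2.2.** *Let $\alpha=1$, $\mu I\preceq H\preceq LI$, $C\succeq O$, and $\|C\|\le\nu$. Let $2\varepsilon$ be the minimum over $|\zeta|=1$ of the smallest singular value of $\zeta\mathcal I-\hat{\mathcal T}_1$, so that $K_1=1/(2\varepsilon)$ if $\varepsilon>0$. There are $\theta\in\mathbb R$ and complex vectors $\mathbf x=(u,p)$, $\mathbf y=(v,q)$, $\mathbf f=(f_1,f_2)$ with $\|\mathbf f\|=\varepsilon$ such that*

$$
(\mathcal I-\mathcal S)\mathbf x=e^{-i\theta}(\mathcal I+\mathcal H)\mathbf y,\qquad\|(\mathcal I+\mathcal H)\mathbf y\|=1,\qquad v^*Hv+q^*Cq\le\varepsilon,\tag{2.2}
$$

$$
\mathbf x=(\cos\theta\,\mathcal I-i\sin\theta\,\mathcal H)\mathbf y+\mathbf f,\qquad \mathcal S\mathbf x=(i\sin\theta\,\mathcal I-\cos\theta\,\mathcal H)\mathbf y+\mathbf f.\tag{2.3}
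$$

*If $\nu<\infty$, then with $a=|\cos\theta|$, $b=|\sin\theta|$, and $\delta=\varepsilon D$,*

$$
\|p\|\ge(1-4\delta)a-\varepsilon,\qquad\|Bu\|\ge(1-4\delta)b-\varepsilon,\qquad|u^*Su|\ge(1-4\delta)ab-\varepsilon.\tag{2.4}
$$

*Proof.* The matrices $\zeta\mathcal I-\mathcal{RU}$ and $\mathcal U^{-1}-\bar\zeta\mathcal R$ have the same singular values. Hence there are $\theta$, a unit vector $\xi$, and a vector $\mathbf f$ of norm $\varepsilon$ with

$$
\mathcal U^{-1}\xi=e^{2i\theta}\mathcal R\xi+2e^{i\theta}\mathbf f.
$$

Set $\mathbf y=(\mathcal I+\mathcal H)^{-1}\xi$ and $\mathbf x=e^{-i\theta}(\mathcal I-\mathcal S)^{-1}\xi$. The first two relations in (2.2) hold by construction. The third follows from

$$
4\mathbf y^*\mathcal H\mathbf y=1-\|\mathcal R\xi\|^2\le2(1-\|\mathcal R\xi\|)\le4\varepsilon .
$$

We also have $(\mathcal I+\mathcal S)\mathbf x=e^{i\theta}(\mathcal I-\mathcal H)\mathbf y+2\mathbf f$. Adding and subtracting the first relation in (2.2) gives (2.3).

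Now let $\nu<\infty$. Each of $\mathbf y^*\mathcal H\mathbf y$, $\|\mathcal H\mathbf y\|^2$, and $\|v\|^2+\|Cq\|^2$ is at most $\delta$. Expanding $\|(\mathcal I+\mathcal H)\mathbf y\|^2=1$, we find $\|q\|^2\ge1-4\delta$ and

$$
\Delta:=\|q\|^2-\|Cq\|^2-\|v\|^2+\|Hv\|^2=1-2\mathbf y^*\mathcal H\mathbf y-2\|v\|^2-2\|Cq\|^2\ge1-4\delta .
$$

By the second block rows of (2.3),

$$
\|p-f_2\|^2=a^2\|q\|^2+b^2\|Cq\|^2,\qquad\|Bu+f_2\|^2=b^2\|q\|^2+a^2\|Cq\|^2 .
$$

This proves the first two inequalities in (2.4).

For the third, let $\mathcal J=\operatorname{diag}(I_n,-I_m)$. Then $\mathbf x^*\mathcal{JS}\mathbf x=u^*Su+2\Re(p^*Bu)$ has imaginary part $\Im(u^*Su)$. Write (2.3) as $\mathbf x=\mathbf x_0+\mathbf f$ and $\mathcal S\mathbf x=\mathbf x_1+\mathbf f$. Since $\mathcal J$ commutes with $\mathcal H$,

$$
\Im(u^*Su)=\Im(\mathbf x_0^*\mathcal J\mathbf x_1)+\Im\big((\mathbf x_0-\mathbf x_1)^*\mathcal J\mathbf f\big),\qquad \Im(\mathbf x_0^*\mathcal J\mathbf x_1)=-\Delta\cos\theta\sin\theta .
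$$

Finally, $\mathbf x_0-\mathbf x_1=e^{-i\theta}\xi$ is a unit vector, so $|u^*Su|\ge ab\Delta-\varepsilon$. □

For later use we record the following consequences of (2.2) and of the first block rows of (2.3):

$$
\begin{gathered}
\|v\|^2\le\varepsilon/\mu,\qquad\|Hv\|^2\le\varepsilon L,\\
\|u-f_1\|^2=a^2\|v\|^2+b^2\|Hv\|^2,\qquad\|Su+B^Tp-f_1\|^2=b^2\|v\|^2+a^2\|Hv\|^2 .
\end{gathered}\tag{2.5}
$$

## 3. Analysis of the convergence rate

Let $\Lambda=L+s^2/\mu$. In addition to (2.1), define

$$
E=\max\left\{\frac{\alpha\Lambda}{\sigma^2},\ \ \frac{\mu\sigma^2}{\alpha^3}+\frac{\alpha s^2}{\mu\sigma^2},\ \ \frac{L\tau^2}{\alpha^3}+\frac{\alpha s^2}{L\tau^2}\right\},\qquad
F=\max\left\{\frac{\tau^2}{\alpha\mu},\ \ \frac{\alpha^3}{\mu\sigma^2}+\frac{Ls^2}{\alpha\sigma^2}\right\},
$$

$$
N=\max\big\{D_0,\ E,\ \min\{\nu/\alpha,\ F\}\big\}.
$$

Denote by $\rho_\alpha^*$ and $K_\alpha^*$ the suprema of $\rho(\mathcal T_\alpha)$ and $K_\alpha$ over $\mathcal P$.

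**Theorem 3.1.** *Let $0<\mu\le L$, $s\ge0$, $0<\sigma\le\tau$, $0\le\nu\le\infty$, and $\alpha>0$. Then*

$$
\frac N{16}\le\frac1{1-\rho_\alpha^*}\le K_\alpha^*\le18N.\tag{3.1}
$$

*In particular, $k_\alpha\le72N$ for every problem in $\mathcal P$, and $k_\alpha\ge N/32$ for some problem in $\mathcal P$. If $\nu<\infty$, then also*

$$
E-4D_0\le\frac2{1-\rho_\alpha^*}\le2K_\alpha^*\le\big(\sqrt E+5\sqrt D\big)^2 .\tag{3.2}
$$

*Consequently $\rho^*_\alpha=1-(2+o(1))/E$ as $E/D\to\infty$, uniformly in all the parameters.*

*Proof.* Take $\alpha=1$. The middle inequalities, and the passage from (3.1) to the bounds on $k_\alpha$, come from Lemma 2.1. In Steps 1 and 2 we fix a problem in $\mathcal P$ and apply Lemma 2.2. Note that $\varepsilon>0$ by the theorem of Benzi and Golub quoted in section 1.

*Step 1: the upper bound in (3.2).* Put $t=\sqrt{\varepsilon D}$. After division by $\sqrt\varepsilon$, the required bound follows from

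$$
1-5t\le\sqrt{\varepsilon E}.\tag{3.3}
$$

We may assume $t<1/5$. Let $\eta=\varepsilon\sqrt{L/\mu}\,/t$. Since $[\mu,L]\subset[1/D,D]$, we obtain from (2.5)

$$
\varepsilon\le t\eta\le t^2,\qquad \max\{\varepsilon,\ \eta\|v\|\}\le t\sqrt{\varepsilon L},\qquad\max\{\varepsilon,\ \eta\|Hv\|\}\le t\sqrt{\varepsilon/\mu}.\tag{3.4}
$$

We distinguish three cases.

Suppose first that $a\le\eta$. Then $b\ge1-t^2$, and (2.4) gives $\|Bu\|\ge1-6t^2$. On the other hand,

$$
\|u\|\le\eta\|v\|+\|Hv\|+\varepsilon\le(1+2t)\sqrt{\varepsilon L}.
$$

As $L\tau^2\le E$, we get $1-6t^2\le(1+2t)\sqrt{\varepsilon E}$, which implies (3.3).

Suppose next that $b\le\eta$. In the same way, $\|p\|\ge1-6t^2$. Eliminating $u$ from the first block rows of (2.3) gives

$$
B^Tp=-\cos\theta\,Av+i\sin\theta\,(v+SHv)+(I-S)f_1 .
$$

The identity $AH^{-1}A^T=H+SH^{-1}S^T$ shows that $\|Av\|^2\le\Lambda\,v^*Hv\le\varepsilon\Lambda$. By (3.4),

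$$
\sigma\|p\|\le\|B^Tp\|\le\sqrt{\varepsilon\Lambda}+2t\big(\sqrt{\varepsilon L}+s\sqrt{\varepsilon/\mu}\big)\le(1+3t)\sqrt{\varepsilon\Lambda}.
$$

Thus $1-6t^2\le(1+3t)\sqrt{\varepsilon E}$, and (3.3) follows again.

Suppose finally that $a,b>\eta$. Then $\varepsilon\le t\min\{a,b\}\le\sqrt2\,t\,ab$. Choose $\ell\in[\mu,L]$ to maximize $a^2/\ell+b^2\ell$, and set

$$
W=\varepsilon(a^2/\ell+b^2\ell),\qquad W'=\varepsilon(b^2/\mu+a^2L).
$$

Both numbers are at least $\varepsilon/D=\varepsilon^2/t^2$. Moreover, $v^*(a^2I+b^2H^2)v\le W$ because $v^*Hv\le\varepsilon$. Hence (2.5) gives

$$
\|u\|\le(1+t)\sqrt W,\qquad\|Su+B^Tp\|\le(1+t)\sqrt{W'}.
$$

Using $W\le\varepsilon(a^2/\mu+b^2L)$ and $a,b>\eta$, we find

$$
WW'\le a^2b^2\left[\frac{\varepsilon^2}{\mu^2}+\varepsilon^2L^2+t^2\eta^2\Big(\frac{a^2}{b^2}+\frac{b^2}{a^2}\Big)\right]\le a^2b^2(2t^4+t^2).
$$

Therefore $\|Su+B^Tp\|\le2t\,ab/\sqrt W$. Put $P=a/\sqrt W$ and $Q=b/\sqrt W$, so that

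$$
1/\varepsilon=P^2/\ell+Q^2\ell .
$$

We combine (2.4) with $\|Bu\|\le\tau\|u\|$, $|u^*Su|\le s\|u\|^2$, and $\sigma\|p\|\le s\|u\|+\|Su+B^Tp\|$. Since $4\delta=4t^2\le t$, the result is

$$
(1-2t)Q\le(1+t)\tau,\qquad(1-3t)PQ\le(1+t)^2s,\qquad(1-2t)\sigma P\le(1+t)s+2tPQ .
$$

Let $\chi=1-5t$. The first two inequalities imply $\chi Q\le\tau$ and $\chi PQ\le s$. The third then implies $\chi\sigma P\le s$, because $(1+t)\chi+2t\le1-2t$. Thus $b_0=\max\{\sigma,\chi Q\}$ lies in $[\sigma,\tau]$ and satisfies $\chi Pb_0\le s$. It follows that

$$
\frac{\chi^2}\varepsilon\le\frac{s^2}{\ell b_0^2}+\ell b_0^2\le E ,
$$

since the convex function $x+s^2/x$ attains its maximum on $[\mu\sigma^2,L\tau^2]$ at an endpoint. This proves (3.3).

*Step 2: the upper bound in (3.1).* Step 1 gives $K_1\le18\max\{D_0,E,\nu\}$. It remains to show that $K_1\le18M$ for arbitrary $C\succeq O$, where $M=\max\{D_0,E,F\}$.

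If $\varepsilon D_0>1/16$, then $K_1<8M$. Otherwise $\|v+Hv\|^2\le4\varepsilon D_0\le1/4$, and the second block row of (2.2) gives $\|p+Bu\|\ge\sqrt3/2$. By (2.5), both $\|u\|$ and $\|Su+B^Tp\|$ are at most $\sqrt{\varepsilon D_0}+\varepsilon\le\frac54\sqrt{\varepsilon D_0}$. Each of $D_0/\sigma^2$, $D_0s^2/\sigma^2$, and $D_0\tau^2$ is at most $M$. Hence

$$
\frac{\sqrt3}2\le\|p\|+\|Bu\|\le\frac54\sqrt{\varepsilon D_0}\Big(\frac1\sigma+\frac s\sigma+\tau\Big)\le\frac{15}4\sqrt{\varepsilon M},
$$

and $K_1\le10M$.

*Step 3: the lower bound in (3.2).* Set $X=2/(1-\rho_1^*)$, which is finite by Step 2. For complex $w\ne-1$, define

$$
\varphi_w(\ell)=\frac{\ell-w}{1-w\ell},\qquad\lambda(w)=\frac{1-w}{1+w}.
$$

Suppose that $\mathcal I-w\mathcal H$ is nonsingular and $(\mathcal S+\varphi_w(\mathcal H))\mathbf x=\mathbf 0$. With $\mathbf y=(\mathcal I-w\mathcal H)^{-1}\mathbf x$ we have

$$
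(\mathcal I-\mathcal S)\mathbf x=(1-w)(\mathcal I+\mathcal H)\mathbf y,\qquad(\mathcal I+\mathcal S)\mathbf x=(1+w)(\mathcal I-\mathcal H)\mathbf y,
$$

and so $\mathcal T_1\mathbf x=\lambda(w)\mathbf x$. Note also that $\varphi_{1/w}=1/\varphi_w$ and $\lambda(1/w)=-\lambda(w)$.

Consider the problems in $\mathcal P$ of the form

$$
H=\begin{bmatrix}\ell_1&0\\0&\ell_2\end{bmatrix},\qquad S=\begin{bmatrix}0&s_0\\-s_0&0\end{bmatrix},\qquad B=\begin{bmatrix}b_0&0\end{bmatrix},\qquad C=[c_0].\tag{3.5}
$$

If $s_0=0$, then $(1-\ell_2)/(1+\ell_2)$ is an eigenvalue of $\mathcal T_1$. Taking $\ell_2=\mu$ and $\ell_2=L$ shows that $X\ge D_0$. For $0<w<1/X$ and $\ell\in[\mu,L]$ we therefore have

$$
0<(1-wD_0)\,\ell\le\varphi_w(\ell)\le\frac\ell{1-wD_0}.\tag{3.6}
$$

For such $w$ we have $\lambda(w)>\rho_1^*$, so neither $\lambda(w)$ nor $-\lambda(w)$ is an eigenvalue. Computing the determinants of $\mathcal S+\varphi_w(\mathcal H)$ and $\mathcal S+\varphi_{1/w}(\mathcal H)$, we conclude that the functions

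$$
g_+(w)=b_0^2+\varphi_w(c_0)\Big(\varphi_w(\ell_1)+\frac{s_0^2}{\varphi_w(\ell_2)}\Big),\qquad
g_-(w)=b_0^2\varphi_w(c_0)+\frac1{\varphi_w(\ell_1)}+s_0^2\varphi_w(\ell_2)
$$

do not vanish at any $w\in(0,1/X)$ with $w\ne c_0$ and $wc_0\ne1$.

Choose $(\ell_1,\ell_2,s_0,b_0,c_0)=(L,\mu,s,\sigma,0)$. Then $g_+(0)=\sigma^2$, so $g_+$ is positive on $(0,1/X)$. Since $\varphi_w(0)=-w$, (3.6) gives $\sigma^2>w(1-wD_0)\Lambda$ there. At $w=1/(X+D_0)$ this reads

$$
\Lambda/\sigma^2<(X+D_0)^2/X\le X+3D_0 .\tag{3.7}
$$

For the other two terms of $E$, take $n=m=2$, $H=\ell I$, $B=b_0I$, $C=O$, and $S$ as in (3.5) with $s_0=s$. Here $\ell\in[\mu,L]$ and $b_0\in[\sigma,\tau]$. We claim that

$$
\ell b_0^2+\frac{s^2}{\ell b_0^2}\le X+4D_0.\tag{3.8}
$$

Let $r$ and $r'$, with $|r|\ge|r'|$, be the roots of

$$
b_0^2r^2+(\ell b_0^2-\ell-is)\,r+1-\ell^2=0.
$$

If $r=0$, then $\ell=b_0=1$ and $s=0$, and (3.8) is trivial. Otherwise $z=\ell+r$ satisfies

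$$
\frac{z\ell-1}{z-\ell}+is=b_0^2z .\tag{3.9}
$$

Taking real parts gives $\ell(1+|z|^2)=(1+\ell^2+b_0^2|r|^2)\,\Re z$, so $\Re z>0$. If $Su=isu$ with $u\neq0$, then (3.9) shows that $(u,-b_0zu)$ is a null vector of $\mathcal S+\varphi_{1/z}(\mathcal H)$. Hence $\lambda=(z-1)/(z+1)$ is an eigenvalue of $\mathcal T_1$, and

$$
X\ge\frac2{1-|\lambda|}\ge2\,\frac{1+|\lambda|^2}{1-|\lambda|^2}=\frac{1+|z|^2}{\Re z}=\ell+\frac1\ell+\frac{b_0^2|r|^2}\ell .
$$

Now use $|r|^2\ge|r+r'|^2-3|rr'|$ and the formulas for the sum and product of the roots. This gives

$$
X\ge\ell+\frac1\ell+\ell\Big(b_0-\frac1{b_0}\Big)^2+\frac{s^2}{\ell b_0^2}-3\Big|\frac1\ell-\ell\Big|\ \ge\ \ell b_0^2+\frac{s^2}{\ell b_0^2}-4\Big|\frac1\ell-\ell\Big|,
$$

which proves (3.8). Applying (3.8) with $(\ell,b_0)=(\mu,\sigma)$ and $(L,\tau)$, and using (3.7), we obtain $E\le X+4D_0$.

*Step 4: the lower bound in (3.1).* Step 3, which is valid for every $\nu$, gives $D_0\le X$ and $E\le5X$. It suffices to prove $\min\{\nu,F\}\le8X$, and we may assume $\nu>4X$.

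In (3.5) choose a finite $c_0\in(4X,\nu]$, and put $w_0=1/(2X)$. As $w$ decreases to $1/c_0$, both $g_+(w)$ and $g_-(w)$ tend to $-\infty$. These functions are continuous and have no zeros on $(1/c_0,w_0]$, so $g_\pm(w_0)<0$. Since $w_0c_0>2$, we have $0<-\varphi_{w_0}(c_0)\le2/w_0=4X$. By (3.6), $\ell/2\le\varphi_{w_0}(\ell)\le2\ell$ on $[\mu,L]$.

The inequality $g_+(w_0)<0$ with $(\ell_1,s_0,b_0)=(\mu,0,\tau)$ now gives $\tau^2/\mu<8X$. The inequality $g_-(w_0)<0$ with $(\ell_1,\ell_2,s_0,b_0)=(\mu,L,s,\sigma)$ gives $(1/\mu+Ls^2)/\sigma^2<8X$. Thus $F<8X$. □

**Remark 3.1.** The lower bounds use only systems with $n+m\le4$. Up to the stated constants, large systems are never worse than these.

**Remark 3.2.** The contraction factor in [13] corresponds to a number of steps of order $D_0\max\{\alpha^2/\sigma^2,\tau^2/\alpha^2\}$. This is also the order of $N$ when $s=0$ and $\nu=\infty$, but for small $\nu$ the true order can be much lower. Take $\mu=L=\sigma=1$, $s=0$, and $\tau$ large. The minimum of $N$ over $\alpha$ is of order $\tau^{1/2}$ if $\nu\le1$, in agreement with the Poisson analysis of [5]. It is of order $\tau^{3/2}$ if $\nu=\infty$. Thus a large (2,2) block can slow the iteration, although it increases the symmetric part of $\mathcal A$.

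## 4. Choice of the parameter

We now regard $D_0$, $D$, $E$, and $N$ as functions of $\alpha$. By (3.1), any minimizer of the explicit function $N(\alpha)$ is optimal in the worst case up to an absolute constant. When $\nu\le L$ there is a closed formula.

**Corollary 4.1.** *Assume $\nu\le L$, and put*

$$
\Pi=\frac1\mu+\frac{L+s^2/\mu}{\sigma^2},\qquad\alpha_*=\max\Big\{\Big(\frac L\Pi\Big)^{1/2},\ \Big(\frac{L\tau^2}\Pi\Big)^{1/4}\Big\}.
$$

*Then $K^*_{\alpha_*}\le36\,\Pi\alpha_*$, whereas $1/(1-\rho_\alpha^*)\ge\Pi\alpha_*/32$ for every $\alpha>0$.*

*Proof.* Since $\nu/\alpha\le D_0$, we have $N=\max\{D_0,E\}$. Hence $G/2\le N\le2G$, where $G(\alpha)=\max\{\Pi\alpha,\ L/\alpha,\ L\tau^2/\alpha^3\}$. The minimum of $G$ is $\Pi\alpha_*$ and is attained at $\alpha_*$. Now apply (3.1). □

If $C=O$ and the coupling terms are small, that is, $\Lambda\le\mu^{-1}\sigma^2$ and $\tau^2\le\mu L$, then $\alpha_*$ has the order $\sqrt{\mu L}$ of the classical choice in [3]. In general it depends on $S$ and $B$ as well. When the coupling dominates, the best worst-case convergence factor can be found with its exact constant.

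**Corollary 4.2.** *Assume $\nu<\infty$. Let $E_*=\min_\alpha E(\alpha)$ and $\alpha_0=(L\sigma^2\tau^2/\Lambda)^{1/4}$. Then*

$$
E_*-40D(\alpha_0)\le\inf_{\alpha>0}\frac2{1-\rho_\alpha^*}\le\Big(\sqrt{E_*}+8\sqrt{D(\alpha_0)}\Big)^2,
$$

*and the upper bound holds at every minimizer of $E$.*

*Proof.* With $G_0=\alpha_0\Lambda/\sigma^2$, the function $E(\alpha)$ lies between $G_0\max\{\alpha/\alpha_0,(\alpha_0/\alpha)^3\}$ and twice this quantity. In particular, $E_*\le2G_0$. A minimizer of $E$ is therefore within a factor $2$ of $\alpha_0$, and $D\le2D(\alpha_0)$ there. The upper bound follows from (3.2).

If $E(\alpha)\le5E_*$, then $\alpha$ is within a factor $10$ of $\alpha_0$, and (3.2) gives the lower bound. If $E(\alpha)>5E_*$, then $2/(1-\rho^*_\alpha)\ge E(\alpha)/5>E_*$ by Step 4 above. □

For example, let $s\to\infty$ with the other bounds fixed and finite. Then $E_*$ grows like $s^{3/2}$ and $D(\alpha_0)$ like $s^{1/2}$. The optimal worst-case factor is $1-(2+o(1))/E_*$, and it is achieved with a shift of order $s^{-1/2}$.

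## 5. Stokes and Oseen problems

In flow problems the blocks are related through inf-sup and continuity constants, which the class $\mathcal P$ does not record. Lemma 2.2 also yields a bound in these terms. Here $B$ may be rank deficient, as it is for many stabilized elements. Convergence in that case already follows from the criterion in [2]; the new point is the rate.

**Theorem 5.1.** *Assume $\mu I\preceq H\preceq LI$ and $O\preceq C\preceq\nu I$ with $\mu>0$ and $\nu<\infty$. Assume also that $C+BH^{-1}B^T\succeq\beta^2I$ with $\beta>0$. Put $\gamma=\|H^{-1/2}SH^{-1/2}\|$ and $\Gamma=\|BH^{-1/2}\|$. Then, for every $\alpha>0$, we have $\rho(\mathcal T_\alpha)<1$ and*

$$
\frac\alpha{2(\nu+\Gamma^2)}\le K_\alpha\le36\max\Big\{(1+\gamma)D,\ \frac{(1+\gamma)^2\alpha}{\beta^2},\ \frac{L^2\Gamma^2}{\alpha^3}\Big\}.\tag{5.1}
$$

*If moreover $S=O$ and $n>m$, then $K_\alpha\ge\ell_{m+1}/(2\alpha)$, where $\ell_{m+1}$ is the $(m+1)$st largest eigenvalue of $H$.*

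*Proof.* For the upper bound, take $\alpha=1$ and apply Lemma 2.2. Each case below gives a positive lower bound for $\varepsilon$, and hence also $\rho(\mathcal T_1)<1$. If $(1+\gamma)\delta>1/64$, then $K_1<32(1+\gamma)D$. So assume $(1+\gamma)\delta\le1/64$. Then $\sqrt{\varepsilon L}\le\min\{1,L\}\le a+bL$, and (2.3) gives

$$
\|H^{1/2}u\|\le(a+bL)\sqrt\varepsilon+\sqrt L\,\varepsilon\le2(a+bL)\sqrt\varepsilon .
$$

If $a\le bL$, then $1\le a+b\le2Db$, so $\varepsilon\le2\delta b$. By (2.4),

$$
b/2\le\|Bu\|\le4\Gamma bL\sqrt\varepsilon,
$$

and $K_1\le32L^2\Gamma^2$.

If $a>bL$, then $\omega=b/a\le D$ and $\|H^{1/2}u\|\le4a\sqrt\varepsilon$. Dividing the last inequality in (2.4) by $a^2$, we obtain

$$
(1-4\delta)\omega\le16\gamma\varepsilon+(1+\omega^2)\varepsilon\le16(1+\gamma)\varepsilon+\delta\omega .
$$

Thus $b\le\omega\le1/(2D)$. In particular $a\ge3/4$, and (2.4) gives $\|p\|\ge1/2$. From (2.2) and (2.3),

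$$
\|H^{-1/2}B^Tp\|\le\big(b/\mu+a+\sqrt{\varepsilon/\mu}\big)\sqrt\varepsilon+\gamma\|H^{1/2}u\|\le(3+4\gamma)\sqrt\varepsilon,
$$

$$
\|C^{1/2}p\|\le\big(a+b\nu+\sqrt{\varepsilon\nu}\big)\sqrt\varepsilon\le3\sqrt\varepsilon .
$$

Therefore $\beta^2/4\le p^*(C+BH^{-1}B^T)p\le18(1+\gamma)^2\varepsilon$, that is, $K_1\le36(1+\gamma)^2/\beta^2$.

For the lower bounds, let $\alpha$ be arbitrary. The identity

$$
(\mathcal I-\hat{\mathcal T}_\alpha)^{-1}=\tfrac1{2\alpha}(\alpha\mathcal I+\mathcal S)\mathcal A^{-1}(\alpha\mathcal I+\mathcal H)
$$

gives $K_\alpha\ge\frac\alpha2\|\mathcal A^{-1}\|$. The (2,2) block of $\mathcal A^{-1}$ is $(C+BA^{-1}B^T)^{-1}$. Since $\|H^{1/2}A^{-1}H^{1/2}\|\le1$, we have $\|C+BA^{-1}B^T\|\le\nu+\Gamma^2$. This completes the proof of (5.1).

Finally, let $S=O$. The span of the leading $m+1$ eigenvectors of $H$ contains a unit vector $u$ with $Bu=0$. For $\mathbf x=(u,0)$ we have $\mathcal U\mathbf x=\mathbf x$, so

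$$
\|(\mathcal I+\hat{\mathcal T}_\alpha)\mathbf x\|=2\alpha\|(\alpha I+H)^{-1}u\|\le2\alpha/\ell_{m+1}.\qquad\square
$$

**Corollary 5.2.** *Consider a family of problems as in Theorem 5.1, indexed by $h\in(0,1]$, for which $1/\mu$, $h^2L$, $\nu$, $\gamma$, $\Gamma$, and $1/\beta$ are bounded. Then $k_\alpha=O(h^{-1})$ for $\alpha=h^{-1}$. If also $S=O$ and $h^2\ell_{m+1}$ is bounded away from zero, then $k_\alpha\ge c\,h^{-1}$ for all $\alpha>0$, with $c>0$ independent of $h$ and $\alpha$.*

*Proof.* For $\alpha=h^{-1}$, all three terms on the right of (5.1) are $O(h^{-1})$. The two lower bounds in Theorem 5.1 show that $K_\alpha$ is at least a constant multiple of $\max\{\alpha,h^{-2}/\alpha\}\ge h^{-1}$. Both claims now follow from Lemma 2.1. □

The boundedness assumptions are the standard estimates for conforming finite elements on quasi-uniform meshes in $\mathbb R^d$; see [10]. They hold for inf-sup stable or uniformly pressure-stabilized discretizations of the Stokes and Oseen equations with Dirichlet velocity data, fixed viscosity, and a bounded divergence-free wind. Here the system is divided by $h^d$ and restricted to the orthogonal complement of the constant pressure, which $\mathcal H$ and $\mathcal S$ both annihilate.

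For the Stokes problem, the condition on $\ell_{m+1}$ holds whenever $n-m$ is at least a fixed fraction of $n$. Indeed, by the min-max principle and Weyl's law, the $j$th smallest eigenvalue of $H$ is at least a constant multiple of $j^{2/d}$, and we take $j=n-m$. For such discretizations the optimal number of steps per halving has exact order $h^{-1}$.

## 6. Conclusions and open problems

Under the hypotheses of the convergence theorem of Benzi and Golub, we have found the worst-case rate of the HSS iteration up to absolute constants. The result holds for all shifts and all bounds on the blocks, and the leading term is exact when $E/D\to\infty$.

Several questions remain. The constants in (3.1) are not optimized, and we do not have an exact formula for $\rho_\alpha^*$ when $E$ is not large compared with $D$. For Oseen problems we have proved only the upper bound $O(h^{-1})$, with a constant that depends on the viscosity. Finally, the analysis assumes exact inner solves and a positive definite $H$, and it does not address the best shift for Krylov acceleration.
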